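# A Superlinear Deterministic Oracle Lower Bound for the Lagrangian Dual of Matroidal Knapsack

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Agarwala and Fernández-Baca used weighted multidimensional search to solve the Lagrangian dual of an $n$-element matroidal knapsack problem, with a fixed number $d$ of constraints, in $O(n\log^d n)$ independence tests. We show that no deterministic method can reduce this to $O(n)$, the cost of one greedy run. Already for $d=1$, every deterministic algorithm that solves the dual exactly from an independence oracle needs $\Omega(n\sqrt{\log n/\log\log n})$ tests. The hard instances are real-representable matroids with integer data of $O(\log^2 n)$ bits. A standard centerpoint argument uses $O(n\log n)$ tests for every fixed $d$, so the best deterministic exponent of the logarithm lies between $1/2$ and $1$.

# 1 Introduction

Our argument falls into three stages. Section 2 shows how to raise some ranks of a matroid without contradicting answers that its oracle has already given. Section 3 builds a parametric matroid that offers many places to do so. Section 4 turns these into an adversary for the following problem.

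A matroidal knapsack problem [CMV89] consists of a matroid on $n$ elements, a value and a $d$-dimensional size for each element, and a capacity vector $C$. Its *Lagrangian dual* is

$$Z_D^*=\min_{\lambda\ge 0}Z_D(\lambda),\qquad Z_D(\lambda)=\max_{F\text{ a base}}\{\mathrm{val}(F)-\lambda^T(\mathrm{size}(F)-C)\}.$$

Equivalently, one solves a linear program over the base polytope with $d$ side constraints. We consider instances with $Z_D^*$ finite. The numbers are given explicitly, and the matroid is accessible only through tests of the form "is $X$ independent?"

The greedy algorithm evaluates $Z_D$ at one point with $n$ tests. Building on the parametric search of Megiddo [Meg83] and Cole [Cole87], Agarwala and Fernández-Baca [AgFe93, Section 4.1] minimize $Z_D$ deterministically with $O(n\log^d n)$ tests, for fixed $d$. For some special matroids the overhead disappears [Fer03], and one may ask whether it is ever needed. We prove that every deterministic algorithm needs

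$$\Omega\left(n\sqrt{\log n/\log\log n}\right)$$

tests, even when $d=1$ and all other computation is free (Theorem 2). We also record that the known method of cutting at centerpoints [BaOe17, HaJo17] needs only $O(n\log n)$ tests for each fixed $d$ (Theorem 3). We do not close the gap between these bounds.

To our knowledge, no superlinear lower bound was known for any fixed $d$. The closest results concern other problems. For matroid intersection, Harvey [Har08] proved a deterministic bound of $(\log_2 3)n-o(n)$ tests, which Blikstad, Mukhopadhyay, Nanongkai, and Tu [BMNT23] raised to $\Omega(n\log n)$. The latter proof measures communication between the holders of two matroids, whereas here there is only one. Doron-Arad, Kulik, and Shachnai [DKS23] give oracle lower bounds for the integer problem with one linear constraint, but these do not apply to its relaxation. Eppstein [Epp98] showed that $Z_D$ can have $\Omega(n^{4/3})$ breakpoints when $d=1$, but a minimization algorithm need not find them all.

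Two common methods cannot give our bound. For $d=1$ and fixed numerical data, $Z_D^*$ is determined by two bases, so it carries only $O(n)$ bits of information. It also has a certificate of $O(n)$ tests, namely greedy runs just to either side of an optimal multiplier. Our adversary instead moves the optimum down a tree of depth $L=\Theta(\log n/\log\log n)$. At each node it can move unless $\Omega(n/\sqrt L)$ negative answers prevent it, and each negative answer is an obstacle along only one path of the tree.

Several ingredients are borrowed. Representing a submodular function by generic points on subspaces goes back to Rado [Rad42] and Lovász [Lov77]. The identity behind equation (3) is the classical fact that the permutohedron is both a sum of segments and a sum of hypersimplices (see [Pos09]). The use of convex chains in a line arrangement to build parametric matroids is due to Eppstein [Epp98].

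# 2 Raising Ranks

We begin with the class of matroids to be used. Let $H$ be a hypergraph on a finite set $\Lambda$, with nonempty and possibly repeated edges. Some edges are designated as *guards*. Let $f(S)$ be the number of edges that meet $S\subseteq\Lambda$. Fix positive integers $P$ and $x$, and nonnegative integers $c(\ell)$ for $\ell\in\Lambda$. Write $c(S)=\sum_{\ell\in S}c(\ell)$.

Given a linear order on $\Lambda$, the *load* of $\ell$ is the number of edges whose highest vertex is $\ell$, minus $c(\ell)$. The order is *regular* if all loads lie in $[1,P-x]$. We assume that a regular order exists. A *top set* of an order is a set that is closed upward.

Let $E$ consist of $P$ elements at each vertex, and let $E_S$ be the set of elements at the vertices of $S$. Call $X\subseteq E$ independent if

$$|X\cap E_S|\le f(S)-c(S)\quad\text{for all }S\subseteq\Lambda. \tag{1}$$

We shall see that this defines a real-representable matroid $\mathcal N$. A set $S$ that violates (1) is a *witness* for $X$.

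A *packing* is a list $K_1,\dots,K_m$ of vertex sets, each of size at least two, with two properties. Every vertex lies in at most $x$ of the sets. Every pair of vertices lies in no more of the sets than it has copies among the non-guard edges of $H$.

**Theorem 1** *Let $K_1,\dots,K_m$ be a packing, and let $\mathcal X$ be a family of fewer than $m$ dependent sets of $\mathcal N$. Then there is a nonempty $I\subseteq\{1,\dots,m\}$ for which the following holds. Let $\mathcal J$ be any nonempty family of guards. Call $S$* raised *if it contains some $K_i$ with $i\in I$ and is disjoint from some member of $\mathcal J$. There is a real-representable matroid $\mathcal N'$ on $E$ such that:*

(R1) *Every independent set of $\mathcal N$ is independent in $\mathcal N'$.*

(R2) *Every member of $\mathcal X$ is dependent in $\mathcal N'$, and so is every set having a witness that is not raised.*

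(R3) *If $S$ is a top set of a regular order, the rank of $E_S$ in $\mathcal N'$ exceeds its rank in $\mathcal N$ by one if $S$ is raised, and equals it otherwise.*

The proof uses a representation of $\mathcal N$ that is tailored to the packing.

## 2.1 Preliminaries

Assign a distinct non-guard edge to each pair in each $K_i$, that edge being a copy of the pair. Form a real vector space $V$ as the direct sum of the following components.

- Each unassigned edge has a component $\mathbf R$, in which each of its vertices receives the vector $1$.
- Each $K_i$, of size $t$ say, has components $\mathbf R^1,\dots,\mathbf R^{t-2}$. In each of these its vertices receive vectors in general position.
- Each $K_i$ also has a component $\mathbf R^t$, in which its vertices receive the $t$ unit vectors. Let $\mathbf 1_i$ be their sum.

Let $V_S$ be the span of all vectors received by vertices of $S$. It is the direct sum of its intersections with the components. Let $G$ be the span of $\mathbf 1_1,\dots,\mathbf 1_m$. Then

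$$V_S\cap G=\mathrm{span}\{\mathbf 1_i:K_i\subseteq S\}. \tag{2}$$

If $|K_i|=t$ and $|S\cap K_i|=s$, the components of $K_i$ contribute

$$\sum_{q=1}^{t-1}\min(q,s)=\sum_{q=1}^{s}(t-q)$$

to the dimension of $V_S$ modulo $G$. The right side counts the pairs in $K_i$ that meet $S$. Hence

$$\dim\,(V_S+G)/G=f(S). \tag{3}$$

Let $A$ consist of $c(\ell)$ auxiliary elements at each vertex $\ell$, and define $A_S$ like $E_S$. For a family $\mathcal J$ of guards, let $\zeta_{\mathcal J}$ be the sum of the unit vectors of their components. Thus $\zeta_{\mathcal J}\in V_S$ exactly when $S$ meets every member of $\mathcal J$.

We use Rado's theorem [Rad42] in this form: one can choose linearly independent vectors, one from each member of a finite list of subspaces, if and only if every $q$ members of the list span a space of dimension at least $q$, for all $q$.

**Lemma 1** *Each element $e\in E\cup A$, at vertex $\ell$ say, can be given a vector $\xi(e)\in V_{\{\ell\}}$ so that:*

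(a) *For $X\subseteq E$, the vectors of $X\cup A$ are independent modulo $G$ if and only if (1) holds.*

(b) *For every top set $S$ of a regular order, the vectors of $E_S\cup A_S$ span $V_S$.*

(c) *For every such $S$ and every $\mathcal J$, the vectors of $A-A_S$ are independent modulo $V_S+G+\langle\zeta_{\mathcal J}\rangle$.*

**Proof:** The "only if" part of (a) holds for any choice, by (3). The other requirements are finitely many, and each asks that some minor be nonzero. A generic choice therefore meets all of them, provided each can be met separately. For (a), this follows from (3) and Rado's theorem.

For (b) and (c), add the vertices one at a time from the top. When $\ell$ is added, $f$ grows by $c(\ell)$ plus the load of $\ell$. By (2), $\dim V_S$ grows by at most $x$ more than this, so by at most $c(\ell)+P$. That is the number of elements at $\ell$, so (b) can be met. The dimension of $V_S+G+\langle\zeta_{\mathcal J}\rangle$ grows by at least the increase in $f$ minus one, which is at least $c(\ell)$. So (c) can be met. □

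The empty set satisfies (1), because in a regular order at least $c(S)$ edges have their highest vertex in $S$. By (a), $\mathcal N$ is the matroid represented by the vectors of $E$ modulo $G$ and the vectors of $A$.

## 2.2 The Raised Matroid

**Proof of Theorem 1:** For each $X\in\mathcal X$, choose a nontrivial linear combination of the vectors of $X\cup A$ whose value $w_X$ lies in $G$. Since $|\mathcal X|<m=\dim G$, some nonzero linear functional $\theta$ on $G$ vanishes at every $w_X$. Put $I=\{i:\theta(\mathbf 1_i)\ne0\}$.

Given $\mathcal J$, let $\zeta=\zeta_{\mathcal J}$ and

$$G_\eta=\{w+\eta\,\theta(w)\,\zeta:\ w\in G\}.$$

This space has dimension $m$. Fix $\eta\ne0$ so small that every subset of $E\cup A$ that is independent modulo $G$ remains independent modulo $G_\eta$. Declare $X$ independent in $\mathcal N'$ if $X\cup A$ is independent modulo $G_\eta$. This is a real-representable matroid satisfying (R1). Each $w_X$ lies in $G_\eta$, so the members of $\mathcal X$ remain dependent.

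The vector $\zeta$ and the space $G$ occupy different components. Hence $w+\eta\theta(w)\zeta$ lies in $V_S$ if and only if $w\in V_S$ and either $\theta(w)=0$ or $\zeta\in V_S$. By (2), the dimension of $V_S\cap G_\eta$ is one less than that of $V_S\cap G$ when $S$ is raised, and the same otherwise. Therefore

$$\dim\,(V_S+G_\eta)/G_\eta=f(S)+[S\text{ is raised}].$$

A witness that is not raised thus still forces a dependence, which completes (R2).

Finally, let $S$ be a top set of a regular order. Since $G_\eta\subseteq G+\langle\zeta\rangle$, parts (b) and (c) of Lemma 1 show that $E_S\cup A$ has rank $f(S)+[S\text{ is raised}]+c(\Lambda-S)$ modulo $G_\eta$. So $E_S$ has rank $f(S)-c(S)+[S\text{ is raised}]$ in $\mathcal N'$. The same computation modulo $G$ gives rank $f(S)-c(S)$ in $\mathcal N$. This is (R3). □

# 3 A Parametric Matroid with Many Gates

Fix an integer $L\ge7$, and set

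$$R=100L,\qquad B=1000L^2R,\qquad \Theta=\{0,\dots,B-1\}^2\times\{0,\dots,2R-1\},$$

$$k_j=|\Theta|^{L-j},\qquad k=k_0,\qquad x=8k^3,\qquad h=16\lceil\sqrt L\,\rceil x,\qquad P=2h.$$

Let $0<\delta\le1/(10B)$ and $\epsilon=\delta^2$.

A *node* of depth $j$ is a word $v\in\{0,1,2,3\}^j$ with $0\le j\le L$. A *leaf* is a node of depth $L$, and it is *under* $v$ if it begins with $v$. To a leaf $u$ we attach the point $\lambda_u=\sum_{q=1}^L u_q\epsilon^q$. These points increase with the lexicographic order of the leaves.

## 3.1 The Lines

A *line* is a pair $\ell=(a,b)\in\mathbf Z^L\times\mathbf Z^{2L}$, regarded as the affine function

$$\ell(\lambda)=\sum_{i=1}^L a_i\epsilon^i(\lambda+\delta\epsilon^i)+\sum_{i=1}^{2L}b_i\epsilon^i .$$

We take $a_i=u_i=0$ for $i>L$. The *key* of $\ell$ at a leaf $u$ is $(z_1,Y_1,a_1,\dots,z_L,Y_L,a_L)$, where

$$z_j=b_{2j-1}+\sum_{q=1}^{j-1}u_qa_{2j-1-q},\qquad Y_j=b_{2j}+\sum_{q=1}^{j}u_qa_{2j-q}.$$

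For fixed $u$, the map from lines to keys is an additive bijection onto $\mathbf Z^{3L}$. The formulas show the following.

(K) The first $3j-2$ entries of the key depend on $u$ only through $u_1,\dots,u_{j-1}$, and the first $3j$ only through $u_1,\dots,u_j$. Increasing $u_j$ by one increases $Y_j$ by $a_j$.

The *address* of $\ell$ at $u$ is the sequence of triples $(z_j,y_j,p_j)$, $1\le j\le L$, determined by

$$a_j=p_j+u_j,\qquad Y_j=y_j+u_jp_j+\binom{u_j}{2}.$$

Let $\Lambda_u$ be the set of the $k$ lines whose address at $u$ lies in $\Theta^L$, and let $\Lambda=\bigcup_u\Lambda_u$. For $\pi\in\Theta^j$, let $\Lambda_u(\pi)$ consist of the $k_j$ lines of $\Lambda_u$ whose address at $u$ begins with $\pi$.

**Lemma 2** (a) *If $\ell\in\Lambda_u$, its address at any other leaf differs from its address at $u$ by at most $3$ in each $p_j$, and by at most $7LR$ in each $z_j$ and $y_j$.*

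(b) *$|\Lambda|\le2k$.*

(c) *At each leaf $u$, the numbers $\ell(\lambda_u)$, $\ell\in\Lambda$, are distinct, and their order is the lexicographic order of the keys.*

**Proof:** We have $0\le a_i\le2R+2$. Changing the leaf therefore changes $z_j$ and $Y_j$ by at most $3L(2R+2)$. It changes $p_j$ by at most $3$, and $u_jp_j+\binom{u_j}2$ by at most $6R+12$. Since $6LR+6L+6R+12\le7LR$, part (a) follows. Counting addresses at one leaf now gives

$$|\Lambda|\le(B+14LR)^{2L}(2R+6)^L\le k\exp(28L^2R/B+3L/R)\le2k.$$

For (c), expand

$$\ell(\lambda_u)=\sum_{j=1}^L\Big[\Big(z_j+\sum_{i<j}a_iu_{2j-1-i}\Big)\delta^{4j-2}+\Big(Y_j+\sum_{i<j}a_iu_{2j-i}\Big)\delta^{4j}+a_j\delta^{4j+1}\Big].$$

The inner sums involve only earlier entries of the key. So for the difference of two lines of $\Lambda$, the first nonzero coefficient equals the first nonzero entry of the key. All coefficients of the difference are integers, and by (a) their absolute values are at most $2B$. As $2B\delta/(1-\delta)<1$, the first nonzero one determines the sign. □

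The words *above* and *below* at a leaf will refer to this order.

## 3.2 The Hypergraph

A triple $\tau=(z,y,p)\in\Theta$ is *low* if $p<R$, and *high* otherwise. For $t\in\{1,2\}$, its *partner* $\tau^t=(z,y',p')$ is given by

$$p'=\begin{cases}p+R&\text{if $\tau$ is low,}\\ p-R&\text{if $\tau$ is high,}\end{cases}\qquad y'+tp'=y+tp+1. \tag{4}$$

When $\tau^t\in\Theta$, we call $(t,\tau)$ a *link*. Its ends are $\tau$ and $\tau^t$, and it is directed from the low end to the high end. Its *date* is $t$ if $\tau$ is low, and $t+1$ if $\tau$ is high.

For $0\le s\le3$ and $\sigma\in\Theta$, let $\chi_s(\sigma)$ be the number of links of date at most $s$ that enter $\sigma$, minus the number that leave it. Each triple is an end of at most four links. Hence $|\chi_s|\le4$, and $\chi_s$ sums to zero over $\Theta$.

We define an integer *density* $\rho_v(\pi)$ for each node $v$ of depth $j$ and each $\pi\in\Theta^j$. At the root it is $h$. Say that $\pi$ is *active* at $v$ if $|\rho_v(\pi)-h|\le h/2$, and put

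$$\rho_{vs}(\pi\sigma)=\begin{cases}\rho_v(\pi)+x\chi_s(\sigma)&\text{if $\pi$ is active at $v$,}\\ \rho_v(\pi)&\text{otherwise.}\end{cases} \tag{5}$$

All densities lie in $[h/2-4x,\ 3h/2+4x]$. If $\pi$ is active at $v$, each prefix of $\pi$ is active at the corresponding prefix of $v$.

For a leaf $u$, we view $\rho_u$ as a function on $\Lambda_u$ through the addresses, and set it to zero on $\Lambda-\Lambda_u$. If $u$ is under a node $v$ of depth $j$, then

$$\sum_{\ell\in\Lambda_u(\pi)}\rho_u(\ell)=k_j\,\rho_v(\pi)\qquad(\pi\in\Theta^j), \tag{6}$$

because every $\chi_s$ sums to zero.

We now place directed arcs on $\Lambda$. An arc *flips* between consecutive leaves $u<u'$ if its head is below its tail at $u$ and above it at $u'$. Since lines are affine, the head is then below the tail at all leaves up to $u$, and above it at all leaves from $u'$ on.

**Long arcs.** Take a node $v$ of depth $j-1<L$, a word $\pi$ active at $v$, and a link $(t,\tau)$. Let $u$ be the first leaf under $vt$ if $\tau$ is low, and the last leaf under $vt$ if $\tau$ is high. Join each line of $\Lambda_u(\pi\tau)$ to each line of $\Lambda_u(\pi\tau^t)$ by $x/k_j$ parallel arcs, directed as the link is. Each of these lines meets exactly $x$ of the new arcs.

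At leaves under $v$, the two ends of such an arc agree in the first $3j-2$ key entries. By (4) and (K), at leaves under $vs$ the entry $Y_j$ of the head minus that of the tail is

$$1+R(s-t)\ \text{ if $\tau$ is low},\qquad -1+R(s-t)\ \text{ if $\tau$ is high}.$$

So if the link has date $s$, the arc flips between the last leaf under $v(s-1)$ and the first leaf under $vs$.

**Short arcs.** Let $u<u'$ be consecutive leaves. Then $u$ is the last leaf under some node $v(s-1)$ of depth $j$, and $u'$ is the first leaf under $vs$. The long arcs that flip here form two groups: those with $t=s-1$ and $\tau$ high, which were built on $\Lambda_u$, and those with $t=s$ and $\tau$ low, which were built on $\Lambda_{u'}$. Let $\phi$ and $\phi'$ be the in-degree minus the out-degree in the two groups.

Both functions are at most $x$ in absolute value. Hence $\rho_u+\phi$ and $\rho_{u'}-\phi'$ are nonnegative integer functions, supported on $\Lambda_u$ and $\Lambda_{u'}$ respectively. By (5) and (6), for every $\pi\sigma\in\Theta^j$, the sum of the first over $\Lambda_u(\pi\sigma)$ equals the sum of the second over $\Lambda_{u'}(\pi\sigma)$. We can therefore add arcs from $\Lambda_u(\pi\sigma)$ to $\Lambda_{u'}(\pi\sigma)$ with out-degrees $\rho_u+\phi$ and in-degrees $\rho_{u'}-\phi'$. Do so in any way, for every $\pi\sigma$.

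These arcs also flip between $u$ and $u'$. Their ends agree in the first $3j-2$ key entries. Write $\sigma=(z,y,p)$ and $Y=y+(s-1)p+\binom{s-1}2$. The next two entries $(Y_j,a_j)$ are as follows.

| | at $u$ | at $u'$ |
|---|---|---|
| tail | $(Y,\ p+s-1)$ | $(Y+p+s-1,\ p+s-1)$ |
| head | $(Y-1,\ p+s)$ | $(Y+p+s-1,\ p+s)$ |

Over all arcs that flip between $u$ and $u'$, the in-degree minus the out-degree is

$$\phi+\phi'+(\rho_{u'}-\phi')-(\rho_u+\phi)=\rho_{u'}-\rho_u. \tag{7}$$

**The matroid.** Let $c(\ell)$ be the total out-degree of $\ell$. The hypergraph $H$ has these edges:

- all arcs, viewed as two-element sets;
- $\rho_{0\cdots0}(\ell)+1$ copies of $\{\ell\}$, for each $\ell\in\Lambda$;
- for each leaf $u$ and each $\ell\in\Lambda$, a guard $J(u,\ell)$ consisting of $\ell$ and all lines of $\Lambda$ below it at $u$.

**Lemma 3** *The order at every leaf is regular.*

**Proof:** At the first leaf, every arc has its tail above its head. By (7) and induction, the load of $\ell$ at $u$ is $\rho_u(\ell)+1$, plus the number of guards whose highest vertex is $\ell$. There are $4^L|\Lambda|\le2k^2<x$ guards. So the load lies between $1$ and $3h/2+5x\le P-x$. □

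From now on, $\mathcal N$ is the matroid of Section 2 for this $H$. It has at most $4kh$ elements. An element at $\ell$ is given the weight $\ell(\lambda)$. For a matroid $\mathcal M$ whose elements have affine weights, $g_{\mathcal M}(\lambda)$ denotes the maximum weight of a base.

## 3.3 Gates

A triple $(z,y,p)\in\Theta$ is *central* if

$$8LR\le z,y<B-8LR\qquad\text{and}\qquad 3\le (p\bmod R)\le R-4.$$

The fraction of triples that are not central is at most $32LR/B+6/R<1/(10L)$. Passing to a partner preserves $z$ and $p\bmod R$, and changes $y$ by at most $LR$. By Lemma 2(a), a line whose address at some leaf consists of central triples and partners of central triples belongs to every $\Lambda_u$.

Let $v\in\{1,2\}^j$ with $1\le j\le L$. A *gate* at $v$ is a word $\pi=\tau_1\cdots\tau_j$ of central triples that is active at $v$.

**Lemma 4** *There are at least $|\Theta|^j/2$ gates at $v$.*

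**Proof:** Choose $\pi\in\Theta^j$ uniformly. By (5), $\rho_v(\pi)-h$ is a sum of $j$ martingale differences, each at most $4x$ in absolute value. Its variance is at most $16x^2L\le h^2/16$. By Chebyshev's inequality, $\pi$ is inactive with probability at most $1/4$. It contains a triple that is not central with probability at most $1/10$. □

Fix a gate $\pi$ at $v$, and take addresses at the first leaf under $v$. Let $T$ be the set of lines whose address is $\pi$ followed by central triples. For $1\le i\le j$, let $D_i$ be the set of lines whose address is $\tau_1\cdots\tau_{i-1}\tau_i^{v_i}$ followed by central triples. These sets are disjoint, and

$$k_i/2\le|D_i|\le k_i,\qquad k_j/2\le|T|\le k_j.$$

From (4) and (K) we obtain:

(D) At every leaf under $v$, a line of $D_i$ and a line of $T$ agree in the first $3i-2$ key entries, and $Y_i$ is larger by one for the line of $D_i$.

**Lemma 5** *There is a packing of $m_j=xk_j/8$ sets, each consisting of one line from each of $D_1,\dots,D_j,T$.*

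**Proof:** All these lines belong to every $\Lambda_u$. By (K), at every leaf $u$ under $v_1\cdots v_i$,

$$D_i\subseteq\Lambda_u(\tau_1\cdots\tau_{i-1}\tau_i^{v_i}),\qquad D_{i+1}\cup\dots\cup D_j\cup T\subseteq\Lambda_u(\tau_1\cdots\tau_i).$$

The word $\tau_1\cdots\tau_{i-1}$ is active at $v_1\cdots v_{i-1}$. Hence the link $(v_i,\tau_i)$ supplies $x/k_i$ long arcs between each line of $D_i$ and each line of a later set in the list $D_1,\dots,D_j,T$.

Choose $m_j$ transversals of this list independently and uniformly. The number that contain a given line of $D_i$ and a given line of a later set is binomial, with mean at most $4m_j/(k_ik_j)=x/(2k_i)$. By Chebyshev's inequality, it exceeds $x/k_i$ with probability at most $2k_i/x\le1/(4k^2)$. There are fewer than $k^2$ pairs, so some choice respects all multiplicities.

In that choice, a line of $D_i$ is used at most $|T|x/k_i\le x$ times, and a line of $T$ at most $|D_j|x/k_j\le x$ times. □

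Let $\kappa_v(\ell)$ be the first $3j$ key entries of $\ell$ at any leaf under $v$. All lines of $T$ have the same value $\kappa$. Let $\kappa^-$ be $\kappa$ with its last entry reduced by one. A set $S\subseteq\Lambda$ *threatens* the gate if it meets each of $D_1,\dots,D_j,T$, and $\kappa_v(\ell)\ge\kappa^-$ lexicographically for every $\ell\in S$.

**Lemma 6** *A set $S$ threatens at most two gates at any one node. If it threatens gates at two nodes, one of the nodes is a prefix of the other.*

**Proof:** If $S$ threatens a gate, the minimum of $\kappa_v$ on $S$ is $\kappa$ or $\kappa^-$. Since $\kappa$ determines the gate at $v$, the first claim follows.

Suppose $S$ threatens gates at nodes $v$ and $\tilde v$ that first differ in position $i$, with $v_i=1$ and $\tilde v_i=2$. By (K), the first $3i-2$ key entries of a line are the same under both nodes. Let $S^*$ be the set of lines of $S$ for which these entries are lexicographically smallest.

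Consider the gate at $v$. The words $\kappa$ and $\kappa^-$ agree in their first $3i-1$ entries. So a line of $S\cap T$ belongs to $S^*$, and it minimizes $Y_i$ over $S^*$ when $u_i=1$. By (D), a line of $S\cap D_i$ also belongs to $S^*$, and exceeds that minimum by one. One of these two lines has a low $i$th triple. Call it $\ell$. Then $a_i(\ell)\le R-3$.

In the same way, the gate at $\tilde v$ gives a line $\ell'\in S^*$ that has a high $i$th triple under $\tilde v$ and is within one of the minimum of $Y_i$ over $S^*$ when $u_i=2$. It satisfies $a_i(\ell')\ge R+5$.

The difference $Y_i(\ell')-Y_i(\ell)$ is therefore at least $-1$ when $u_i=1$, and at most $1$ when $u_i=2$. But by (K) it increases by $a_i(\ell')-a_i(\ell)\ge8$, a contradiction. □

We next show that a gate with few threats can be used to add to $g_{\mathcal N}$ the affine function

$$\gamma_v(\lambda)=\epsilon^j\Big(\lambda-\sum_{q=1}^jv_q\epsilon^q+\delta\epsilon^j\Big).$$

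This is the line with $a_j=1$, with $b_{j+q}=-v_q$ for $1\le q\le j$, and with all other coordinates zero. At every leaf $u$ under $v$, its key has a $1$ in position $3j$ and zeros elsewhere, and $\gamma_v(\lambda_u)>0$.

**Lemma 7** *Suppose we are given a gate at $v$ and a list of dependent sets of $\mathcal N$, each with a witness. Suppose fewer than $m_j$ entries of the list have a witness that threatens the gate. Then there is a real-representable matroid $\mathcal N'$ on $E$, of the same rank as $\mathcal N$, such that:*

(a) *All independent sets of $\mathcal N$ remain independent, and all listed sets remain dependent.*

(b) *For every leaf $u$ under $v$, we have $g_{\mathcal N'}=g_{\mathcal N}+\gamma_v$ in a neighborhood of $\lambda_u$.*

**Proof:** Apply Theorem 1 to the packing of Lemma 5. For $\mathcal X$, take the listed sets whose witnesses threaten the gate. Let $T_I$ be the set of lines of $T$ that lie in some $K_i$ with $i\in I$.

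For each leaf $u$ under $v$, let $\ell_u$ be the highest line of $T_I$ at $u$. Subtracting $\gamma_v$ changes its $j$th address triple from $(z,y,p)$ to $(z,y+v_j,p-1)$, and changes no other. Since $(z,y,p)$ is central, $\ell_u-\gamma_v\in\Lambda$. We take

$$\mathcal J=\{J(u,\ell_u-\gamma_v):u\text{ under }v\}.$$

A raised set contains some $K_i$, and at some leaf $u$ under $v$ it lies entirely above $\ell_u-\gamma_v$. It therefore threatens the gate. So (R1) and (R2) give (a).

Now let $S$ be a top set at a leaf $u$ under $v$. By (D), the lowest line of each $K_i$ is its line in $T$. Hence $S$ contains some $K_i$ with $i\in I$ exactly when $\ell_u\in S$. If $S$ omits $\ell_u-\gamma_v$, it is disjoint from $J(u,\ell_u-\gamma_v)$. On the other hand, $\ell_u-\gamma_v$ belongs to every member of $\mathcal J$, because at each leaf $u'$ under $v$ the line $\ell_u$ is equal to or below $\ell_{u'}$. Thus $S$ is raised exactly when it contains $\ell_u$ and omits $\ell_u-\gamma_v$. In particular, $\Lambda$ is not raised, so the total rank is unchanged.

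List the lines from the top at $u$ as $\ell^1,\dots,\ell^N$. Put $S_i=\{\ell^1,\dots,\ell^i\}$ and $\ell^{N+1}=0$. For either matroid, the greedy algorithm gives

$$g(\lambda)=\sum_{i=1}^N\mathrm{rank}(E_{S_i})\,\big(\ell^i(\lambda)-\ell^{i+1}(\lambda)\big)$$

near $\lambda_u$. By (R3) and Lemma 3, the difference of the two sums telescopes to $\ell_u-(\ell_u-\gamma_v)=\gamma_v$. □

We refer to replacing $\mathcal N$ by $\mathcal N'$ as *opening* the gate.

# 4 The Number of Tests when the Number of Constraints is Fixed

We can now state the two bounds. The first extends to every $d\ge1$ by adding constraints whose sizes and capacities are zero.

**Theorem 2** *Let $d=1$. For every sufficiently large $n$, there are values and sizes for $n$ elements, and a capacity, all positive integers of $O(\log^2 n)$ bits, with the following property. Every deterministic algorithm that computes $Z_D^*$, or an optimal multiplier, makes $\Omega(n\sqrt{\log n/\log\log n})$ independence tests on some real-representable matroid for which $Z_D^*$ is finite.*

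**Theorem 3** *For fixed $d$, if $Z_D^*$ is finite, it can be computed together with an optimal multiplier in deterministic polynomial time, using $O(n\log n)$ independence tests.*

## 4.1 The Lower Bound

**The instance.** Let $L$ be the largest integer with $16Lkh\le n$. Since $kh=L^{\Theta(L)}$, we have $L=\Theta(\log n/\log\log n)$. Put

$$\delta=1/n,\qquad \nu=\lfloor n/(8kh)\rfloor\ge2L,\qquad Q=\nu xk/256.$$

The number $Q$ is an integer. Take the direct sum of $\nu$ copies of $\mathcal N$, which has at most $n/2$ elements, and let $g_0=\nu g_{\mathcal N}$. We add a summand that corrects the slope at each $\lambda_u$ to

$$\mu_u=\sum_{i=1}^L(u_i-2)\epsilon^{i-1}.$$

To see that this is possible, let $u<u'$ be consecutive leaves that first differ in position $j$. Then $\mu_{u'}-\mu_u\ge\epsilon^{j-1}/2$. Group the lines by their first $3(j-1)$ key entries. The groups and their order are the same at both leaves, so the two greedy bases take equally many elements from each group. Slopes within a group differ by at most $3R\epsilon^j$. Hence

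$$g_0'(\lambda_{u'})-g_0'(\lambda_u)\le3Rn\epsilon^j<\epsilon^{j-1}/2.$$

The numbers $\mu_u-g_0'(\lambda_u)$ therefore increase with $u$. Let $\psi$ be the convex piecewise linear function that has these slopes at the points $\lambda_u$, has its breakpoints midway between them, and satisfies $\psi(0)=0$. Add a rank-one uniform summand with $4^L\le n/2$ elements, whose weights are the pieces of $\psi$. Pad the ground set to size $n$ with loops of weight zero. The resulting matroid $\mathcal M_0$ satisfies $g_{\mathcal M_0}'(\lambda_u)=\mu_u$ for all $u$. Let $r$ be its rank.

Write the weight of an element $e$ as $\alpha_e\lambda+\beta_e$. These coefficients have a common denominator $M=n^{O(L)}$, and their absolute values are less than some integer $M'=n^{O(1)}$. Put

$$\mathrm{val}(e)=M(M'+\beta_e),\qquad \mathrm{size}(e)=M(M'-\alpha_e),\qquad C=MM'r.$$

These are positive integers of $O(\log^2n)$ bits. For every matroid $\mathcal M$ of rank $r$ on this ground set, $Z_D=M(g_{\mathcal M}+M'r)$. So it suffices to show that minimizing $g_{\mathcal M}$ is hard.

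**The adversary.** The adversary keeps a current matroid $\mathcal M$ and a current node $v$. A copy of $\mathcal N$ is *fresh* if no gate has been opened in it. A *record* consists of a copy, a dependent set in that copy, and a witness for that set. Let $W(v)$ be the number of records whose witness threatens a gate at $v$ or at a descendant of $v$.

**Algorithm** ADVERSARY

Start with $\mathcal M=\mathcal M_0$, with no records, and with $v$ the one-letter word $2$. For $j=1,\dots,L-2$, carry out the following phase, in which $v$ has depth $j$.

**Step 1.** Answer $Q$ tests according to $\mathcal M$. For each dependent set, choose one summand in which its restriction is dependent. If that summand is a fresh copy, record the copy, the restriction, and one witness.

**Step 2.** Choose $t\in\{1,2\}$ to minimize $W(vt)$.

**Step 3.** If $t=1$, open a gate at $v$ in a fresh copy, applying Lemma 7 to the records of that copy.

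**Step 4.** Replace $v$ by $vt$.

**Lemma 8** *Throughout Steps 1 and 2 of phase $j$:*

(a) *$W(v)\le2Q$.*

(b) *Some fresh copy has a gate at $v$ that is threatened by fewer than $m_j$ of that copy's records.*

(c) *$\mathcal M$ is real-representable, has rank $r$, and agrees with all answers given so far. The same is true after opening a gate as in (b).*

(d) *For every leaf $u$ under $v$, we have $g_{\mathcal M}'(\lambda_u)=\sum_{i>j}(u_i-2)\epsilon^{i-1}$.*

**Proof:** We use induction on the phase. By Lemma 6, no record counts toward both $W(v1)$ and $W(v2)$. So Step 2 gives $W(vt)\le W(v)/2$. Each phase therefore starts with $W(v)\le Q$ and adds at most $Q$ records, which proves (a).

At least $\nu-L\ge\nu/2$ copies are fresh. If (b) failed, Lemma 4 would give at least

$$\frac\nu2\cdot\frac{|\Theta|^j}2\cdot\frac{xk_j}8=\frac{\nu xk}{32}=8Q$$

pairs consisting of a record and a gate at $v$ that it threatens. By Lemma 6 and (a), there are at most $4Q$ such pairs.

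For (c), Lemma 7 shows that opening a gate preserves representability, the rank, and all positive answers. Each negative answer was attributed to one summand. If that summand is the copy being changed, the answer was recorded, and Lemma 7 preserves it. Otherwise that summand is unchanged. No copy is changed twice.

Part (d) holds in the first phase by the choice of $\mu_u$. At leaves under $vt$, the first term of the sum is $(t-2)\epsilon^j$. This vanishes if $t=2$. If $t=1$, Step 3 cancels it by adding $\gamma_v$, whose slope is $\epsilon^j$. □

**Proof of Theorem 2:** Suppose an algorithm halts after fewer than $(L-2)Q$ tests. It then halts during Step 1 of some phase $j\le L-2$. Let $\mathcal M'$ be obtained from the current matroid $\mathcal M$ by opening a gate as in Lemma 8(b). Both matroids agree with every answer, so the algorithm gives the same output on both.

Consider the leaves $u=v22\cdots2$ and $u'=v12\cdots2$. By Lemmas 7 and 8(d), the convex function $g_{\mathcal M}$ has slope zero at $\lambda_u>0$, and $g_{\mathcal M'}$ has slope zero at $\lambda_{u'}>0$. Both minima are thus finite, and

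$$\min g_{\mathcal M'}=g_{\mathcal M}(\lambda_{u'})+\gamma_v(\lambda_{u'})>\min g_{\mathcal M}.$$

At the leaf $v20\cdots0$, the slope of $g_{\mathcal M}$ is $-2\sum_{i=j+2}^L\epsilon^{i-1}<0$. The slope of $g_{\mathcal M'}$ there is larger by $\epsilon^j$, and so is positive. Hence the two functions have no common minimizer either, and the output is wrong for one of the matroids.

Every correct algorithm therefore makes at least $(L-2)Q$ tests against the adversary. By Lemma 8(c), these tests and answers occur on a single fixed real-representable matroid, and by the slope computation above its $Z_D^*$ is finite. Since $\nu\ge n/(16kh)$,

$$(L-2)Q\ \ge\ \frac{(L-2)\,n}{2^{16}\lceil\sqrt L\,\rceil}=\Omega\left(n\sqrt{\frac{\log n}{\log\log n}}\right).\qquad\square$$

## 4.2 The Upper Bound

This argument is a direct application of centerpoint cuts [BaOe17, HaJo17], included for comparison. Every nonempty finite set $\mathcal C\subseteq\mathbf R^d$ has a *centerpoint*: a point of its convex hull such that every closed halfspace containing it contains at least $|\mathcal C|/(d+1)$ points of $\mathcal C$. For fixed $d$, one can be found in polynomial time [Ede87].

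**Proof of Theorem 3:** Form the arrangement of the coordinate hyperplanes and the hyperplanes on which two distinct weight functions $\mathrm{val}(e)-\lambda^T\mathrm{size}(e)$ agree. This takes no tests. On each closed cell in the nonnegative orthant, $Z_D$ is affine. These cells are pointed polyhedra, so a finite minimum is attained at a vertex. Let $\mathcal C$ be the set of the $O(n^{2d})$ vertices in the orthant.

While $\mathcal C$ is nonempty, run the greedy algorithm at a centerpoint $\lambda$ of $\mathcal C$, obtaining a base $F$. The vector $C-\mathrm{size}(F)$ is a subgradient of $Z_D$ at $\lambda$. Delete from $\mathcal C$ every $p$ with $(p-\lambda)^T(C-\mathrm{size}(F))\ge0$. Each deleted point satisfies $Z_D(p)\ge Z_D(\lambda)$, and at least a $1/(d+1)$ fraction of $\mathcal C$ is deleted. After $O(\log n)$ rounds of $n$ tests each, $\mathcal C$ is empty, and the best point evaluated is optimal. □

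## 4.3 Some Remarks on the Remaining Gap

The square root in Theorem 2 comes from Lemma 4. Each level changes the densities by $O(x)$, and these changes accumulate like a random walk. We therefore place about $x\sqrt L$ elements on each line, while the gates at one node withstand only about $x$ tests per line. The factor $\log\log n$ arises because each level multiplies the number of lines by a power of $L$. We do not know whether either loss can be avoided.

The proof uses determinism in choosing $\theta$ after the tests are known, and it uses exactness in distinguishing very close optima. It gives no superlinear bound for randomized algorithms, for constant relative error, for rank oracles, or for data of $O(\log n)$ bits. Theorem 3 improves on [AgFe93] only in the number of tests, and only for $d\ge2$. Its other work is polynomial but not nearly linear.

# References

[AgFe93] R. Agarwala and D. Fernández-Baca. Weighted multidimensional search and its application to convex optimization. DIMACS Technical Report 92-51, 1993.

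[BaOe17] A. Basu and T. Oertel. Centerpoints: A link between optimization and convex geometry. *SIAM J. Optim.* 27 (2017). arXiv:1511.08609.

[BMNT23] J. Blikstad, S. Mukhopadhyay, D. Nanongkai, and T.-W. Tu. Fast algorithms via dynamic-oracle matroids. In *Proceedings of STOC*, 2023. arXiv:2302.09796.

[CMV89] P.M. Camerini, F. Maffioli, and C. Vercellis. Multi-constrained matroidal knapsack problems. *Mathematical Programming* 45:211–231 (1989).

[Cole87] R. Cole. Slowing down sorting networks to obtain faster sorting algorithms. *J. ACM* 34:200–208 (1987).

[DKS23] I. Doron-Arad, A. Kulik, and H. Shachnai. Lower bounds for matroid optimization problems with a linear constraint. arXiv:2307.07773, 2023.

[Ede87] H. Edelsbrunner. *Algorithms in Combinatorial Geometry.* Springer, 1987.

[Epp98] D. Eppstein. Geometric lower bounds for parametric matroid optimization. *Discrete Comput. Geom.* 20:463–476 (1998).

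[Fer03] D. Fernández-Baca. Decomposable multi-parameter matroid optimization problems. *Theoret. Comput. Sci.* 297 (2003).

[HaJo17] S. Har-Peled and M. Jones. Journey to the center of the point set. arXiv:1712.02949, 2017.

[Har08] N.J.A. Harvey. Matroid intersection, pointer chasing, and Young's seminormal representation of $S_n$. In *Proceedings of SODA*, 2008.

[Lov77] L. Lovász. Flats in matroids and geometric graphs. In *Combinatorial Surveys*, pp. 45–86. Academic Press, 1977.

[Meg83] N. Megiddo. Applying parallel computation algorithms in the design of serial algorithms. *J. ACM* 30:852–865 (1983).

[Pos09] A. Postnikov. Permutohedra, associahedra, and beyond. *Int. Math. Res. Not.* 2009:1026–1106.

[Rad42] R. Rado. A theorem on independence relations. *Quart. J. Math.* 13:83–89 (1942).
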